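# A Complexity Classification of Global Preferential Consistency for Maximal Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph showed how to list the edges that Kruskal's algorithm selects for some ranking compatible with given pairwise comparisons. We classify this problem for every fixed finite language of statements about tie-free rankings. Let the graph have $n$ vertices and $m$ edges, and let $L$ be the input size. Pairwise languages take time $O(nL)$. Languages built from clauses "$x$ is better than at least one edge of $Y$" take time $O(mL)$, and only a polylogarithmic factor more when any set of edges is imposed on the tree. For every other language, testing one edge is NP-complete. A polynomial improvement of either time bound, for a nontrivial language of the corresponding class, would beat exhaustive search for formula satisfiability by an exponential factor.

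## 1 INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. Kruskal's algorithm turns any ranking of $E$ into a spanning tree. When the ranking is only partly known, the trees that may result are called **maximal**. Perny and Spanjaard [13] studied spanning trees under such preferences, and Joseph [7] posed the following filtering problem:

> GPC(ST/TOSORT-VSMAX/MAX): Given $G$ and an acyclic relation $\succ$ on $E$ with $p$ arcs, list the edges selected by Kruskal's algorithm for at least one linear extension of $\succ$.

The main theorem of [7] (Theorem 3) solves it: $e$ is listed exactly when its ends are not joined by the set $C(e)$ of edges from which a $\succ$-path leads to $e$. The running time stated there is $O((n+m)m)$. That count charges unit time for a set union. It is valid for transitive relations, where no unions are needed. In general, counting the unions gives $O(m(m+p))$ (see also Remark 2).

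Several related problems have been solved. For interval weights, the edges lying in some optimal tree were characterized by Yaman, Karaşan and Pınar [16], and listed in time $O(m\log m)$ by Aron and Van Hentenryck [2]. For partial orders, Zaffalon and Hutter [17] find the edges lying in all maximal trees in time $O(n^4)$. Luo, Morozov and Scoccola [9] treat a similar connectivity problem on poset-filtered graphs in quadratic time. Streit and Garg [14] combine a poset with a matroid, but to model prerequisites. For statements more general than comparisons, Bodirsky and Kára [3] determined when one can efficiently decide that a compatible ranking exists.

We strengthen Joseph's theorem in three ways.

- **Time.** The problem is solved in time $O(n(m+p))$, and in time $O(m+p)$ for a transitive relation.
- **Imposed edges.** Filtering stays polynomial after the user has imposed any set of edges. This gives an interactive process, based on instantiations, that always ends in a maximal tree of the initial instance. The conclusion of [7] points out that filtering alone gives no such guarantee.
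- **Preferences.** Assuming $\mathrm P\ne\mathrm{NP}$, we identify exactly the finite languages of ranking statements for which filtering is polynomial. The class is strictly larger than the pairwise one, and strictly smaller than the tractable class of [3].

After the prerequisites (§ 2), we state the classification (§ 3) and give the algorithms (§ 4). We then prove NP-completeness for the other languages (§ 5.1) and conditional tightness of the time bounds (§ 5.2). Finally, we show that forbidding a single edge already makes filtering hard (§ 5.3).

## 2 PREREQUISITES ON RANKINGS

### 2.1 Kruskal's rule

Graphs are loopless and may have parallel edges. A **ranking** of a finite set is a linear order, written from best to worst. For a ranking $\sigma$, let $\sigma[e]$ be the initial segment that ends with $e$. If $\sigma$ ranks $E$, Kruskal's algorithm returns a spanning forest $K(\sigma)$, and

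$$e\in K(\sigma)\iff e\text{ is a bridge of }(V,\sigma[e]).\tag{1}$$

The edges of $K(\sigma)$ are **accepted** and the others are **rejected**. We write $S+e$ and $S-e$ for adding and deleting an element.

### 2.2 Preference languages

A **predicate** of arity $k$ is a non-empty set $R$ of rankings of $\{1,\dots,k\}$. A **statement** $R(e_1,\dots,e_k)$ on distinct elements holds in $\sigma$ if their relative order belongs to $R$. A ranking is **admissible** for a set $\Phi$ of statements if it satisfies all of them. A **language** $\Gamma$ is a finite set of predicates. It is **nontrivial** if one of its predicates excludes some ranking.

For $Y\neq\emptyset$ and $x\notin Y$, we use two clauses with **head** $x$:

- $\mathrm{NL}(x;Y)$, "not last": $x$ precedes at least one member of $Y$;
- $\mathrm{NF}(x;Y)$, "not first": $x$ follows at least one member of $Y$.

The **comparison** $x\succ y$ is both $\mathrm{NL}(x;\{y\})$ and $\mathrm{NF}(y;\{x\})$. A language is **pairwise**, **not-last** or **not-first** if each of its predicates is a conjunction of comparisons, of NL clauses or of NF clauses, respectively.

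**Example 1.** Let $X$ and $Y$ be disjoint groups of edges. "The worst edge of $X$ beats the worst edge of $Y$" is the conjunction of $\mathrm{NL}(x;Y)$ over $x\in X$. "The best edge of $X$ beats the best edge of $Y$" is the conjunction of $\mathrm{NF}(y;X)$ over $y\in Y$.

We use the following case of the Bodirsky–Kára theorem [3], in the form given by Makarychev [10, § 3.2].

**Theorem BK.** *If a language $\Gamma$ is neither not-last nor not-first, then deciding whether a set of $\Gamma$-statements has an admissible ranking is NP-complete.*

## 3 PREFERENTIAL CONSISTENCY FOR A LANGUAGE

### 3.1 The problems

Let $G$ be connected and let $\Phi$ be a set of statements on $E$. The **maximal trees** are the trees $K(\sigma)$ with $\sigma$ admissible. For an acyclic set of comparisons, these are the maximal trees of [7]. An edge, or a set of edges, is **consistent** if some maximal tree contains it.

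> $\mathrm{GPC}(\Gamma)$: Given $G$ and a set $\Phi$ of $\Gamma$-statements, list the consistent edges. Return 'no' if there is no maximal tree.

> $\mathrm{GPC}^+(\Gamma)$: Given also $F\subseteq E$, list the edges $e$ such that $F+e$ is consistent. Return 'no' if $F$ is inconsistent.

The **size** $L$ is $m$ plus the number of edge occurrences in $\Phi$. For $p$ comparisons, $L=m+2p$. The language is fixed, and constants may depend on it.

### 3.2 The classification

**Theorem 1.** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is pairwise, $\mathrm{GPC}(\Gamma)$ is solvable in time $O(nL)$. If $\Phi$ is a transitive set of comparisons, time $O(L)$ suffices.*

*(b) If $\Gamma$ is not-last, $\mathrm{GPC}(\Gamma)$ is solvable in time $O(mL)$, and $\mathrm{GPC}^+(\Gamma)$ in time $O(mL+m^2\operatorname{polylog}m)$.*

*(c) For every language outside the not-last class, deciding whether a given edge is consistent is NP-complete, even on simple graphs of treewidth at most 2.*

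Pairwise languages are not-last, so (b) also applies to them. In Example 1, comparing groups by their worst edges is tractable, while comparing them by their best edges is not.

## 4 THE TRACTABLE LANGUAGES

### 4.1 Not-last clauses and imposed edges

By (1), an edge is accepted exactly when it is not last on any cycle. Imposing an edge therefore amounts to adding NL clauses, one for each cycle through it. There may be exponentially many, but one bridge test checks them all. We can thus adapt the greedy feasibility test for AND/OR precedence constraints [12], which is the shelling process of an antimatroid [8].

Let $\Phi$ be a set of NL clauses and let $F\subseteq E$. In this subsection the graph need not be connected, and a set is consistent if it lies in $K(\sigma)$ for some admissible $\sigma$.

**Definition 1.** An edge $g\in S$ is **free in** $S\subseteq E$ if

- (R1) no clause $\mathrm{NL}(g;Y)$ of $\Phi$ has $Y\subseteq S$, and
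- (R2) $g\notin F$, or $g$ is a bridge of $(V,S)$.

A non-empty set with no free edge is **blocking**.

```
PEEL(G, Φ, F)
(1) S ← E;  σ ← empty list
(2) while S has a free edge g do
(3)     S ← S − g;  put g at the front of σ
(4) if S = ∅ then return σ else return 'no'
```
**Figure 1.** Testing the consistency of a set $F$.

**Example 2.** Take two triangles $abc$ and $cdh$ sharing the edge $c$, with $c\succ a$, $d\succ a$, $c\succ h$ and $b\succ h$. The maximal trees are $acd$, $bcd$ and $bch$, so every edge is consistent. Suppose the user imposes $a$. Contracting $a$ and filtering again still offers $h$, which is a dead end. PEEL detects this, since $E$ is blocking for $F=\{a,h\}$.

**Property 1.** PEEL runs in time $O(L)$ if $|F|\le1$, and in time $O(L+m\operatorname{polylog}m)$ in general.

**Proof:** Mark a clause $\mathrm{NL}(g;Y)$ when a member of $Y$ first leaves $S$, and count the unmarked clauses of each head. This maintains (R1) in total time $O(L)$, which settles the case $F=\emptyset$. If $F=\{e\}$, remove other edges for as long as possible, and then test $e$ by one graph search. Either the loop stops there, or $e$ is removed and (R2) plays no further role.

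For general $F$, use the deterministic structure of Holm, Rotenberg and Thorup [6]. In polylogarithmic amortized time it inserts an edge, deletes an edge, or finds a bridge in the component of a given vertex if there is one. (Parallel edges can be handled by subdivision.)

We store in it the edges of $S$ that are not yet marked as bridges. Initially we query every non-isolated vertex, and after each deletion we query both ends of the deleted edge. Each bridge found is marked and deleted from the structure, which triggers two more queries. Deleting a bridge destroys no cycle. Hence, when no query is pending, the marked edges of $S$ are exactly its bridges. Each edge is deleted at most once, so there are $O(m)$ operations. ❑

Correctness rests on the following lemma, which extends Joseph's criterion from one edge to any set, and from comparisons to NL clauses.

**Lemma 1.** *$F$ is consistent if and only if there is no blocking set. In that case PEEL returns an admissible $\sigma$ with $F\subseteq K(\sigma)$. Otherwise it returns 'no'.*

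**Proof:** A clause $\mathrm{NL}(g;Y)$ holds in $\sigma$ exactly when $Y\not\subseteq\sigma[g]$. Together with (1), this gives

$$\sigma\text{ is admissible and }F\subseteq K(\sigma)\iff\text{every }g\text{ is free in }\sigma[g].\tag{2}$$

Also, if $g$ is free in a set, it is free in every subset that contains it.

Suppose $\sigma$ satisfies (2), and let $S\ne\emptyset$. The last edge $g$ of $S$ in $\sigma$ is free in $\sigma[g]\supseteq S$, hence in $S$. So no set is blocking.

Conversely, if no set is blocking, PEEL empties $S$ whatever choices it makes. Any ranking it returns satisfies (2), since $S=\sigma[g]$ when $g$ is removed. ❑

**Proof (Theorem 1(b)):** Replace each statement by its constantly many NL clauses. For $\mathrm{GPC}^+$, run PEEL on $F$ and on each $F+e$. For GPC, take $F=\emptyset$. Lemma 1 and Property 1 give the result. ❑

If the user repeatedly adds a listed edge to $F$, then $F$ stays consistent. After $n-1$ choices it is a maximal tree, and every maximal tree can be reached in this way.

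*Remark 1.* The bounds hold for NL clauses of any length. Lemma 1 also holds, with the same proof, for the greedy bases of any matroid, if "bridge of $(V,S)$" is read as "element not spanned by the rest of $S$".

**Corollary 1.** *For a not-last language, the maximal trees containing a given set $F$ can be listed without repetition, with polynomial delay and in polynomial space.*

**Proof:** For $F\subseteq S$, consider the graph $(V,S)$ with the clauses lying wholly in $S$. Let $\mathcal T(S,F)$ be the family of its forests $K(\sigma)\supseteq F$ with $\sigma$ admissible. Suppose that this family and $S$ are non-empty. By Lemma 1, some $g$ is free in $S$.

By (R1), appending $g$ to an admissible ranking of $S-g$ gives an admissible ranking of $S$. Deleting $g$ from an admissible ranking of $S$ gives one of $S-g$, and changes no other decision if $g$ is a bridge of $(V,S)$ or is rejected. There are thus two cases.

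- If $g$ is a bridge, then $\mathcal T(S,F)=\{T+g: T\in\mathcal T(S-g,F-g)\}$.
- Otherwise $g\notin F$, and $\mathcal T(S,F)$ is the disjoint union of $\mathcal T(S-g,F)$ and $\mathcal T(S,F+g)$.

Recurse only on non-empty families, which PEEL recognizes, and output a tree when $S=\emptyset$. Each call decreases $|S|+|S\setminus F|$, so the depth is at most $2m$. ❑

### 4.2 Pairwise comparisons

For comparisons, the $m$ tests can share their work. Only the components of $C(e)$ matter, so a spanning forest can stand in for this set. This use of forests is borrowed from sparsification [5].

```
FORESTFILTER(G, ≻)
(1) if ≻ has a circuit then return 'no'
(2) A ← ∅
(3) for each edge e, in a topological order of ≻, do
(4)     H ← union of T(f) over the comparisons f ≻ e
(5)     if the ends of e are not joined in H then A ← A + e
(6)     T(e) ← a spanning forest of (V, H + e)
(7) return A
```
**Figure 2.** Filtering under pairwise comparisons.

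**Proof (Theorem 1(a)):** Expand the statements into $p=O(L)$ comparisons. If they contain a circuit, no ranking is admissible, so assume they do not.

We first recover Joseph's criterion. If $C(e)$ joins the ends of $e$, then $C(e)+e$ is blocking for $\{e\}$. If it does not, sort $C(e)$ topologically, then put $e$, then sort the rest topologically. This ranking is admissible and accepts $e$.

Now $C(e)=\bigcup_{f\succ e}(C(f)+f)$. The components of a union of graphs on $V$ depend only on the components of each graph. By induction, $H$ has the components of $C(e)$, and $T(e)$ has those of $C(e)+e$. Line 5 is therefore correct.

Let $d(e)$ be the number of comparisons $f\succ e$. The concatenated forests in line 4 have at most $n\,d(e)$ edges, so lines 4–6 take time $O(n(1+d(e)))$. The total is $O(n(m+p))$.

If $\succ$ is transitive, then $C(e)=\{f:f\succ e\}$. Search this set directly, using one array indexed by $V$ and resetting only the entries touched. This costs $O(1+d(e))$ per edge and $O(m+p)$ in total. ❑

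## 5 LIMITS OF PREFERENTIAL CONSISTENCY

Our reductions use a connected **core** graph and additional elements called **tokens**. The tokens are realized as distinct edges of a star, or of a complete graph, that shares exactly one vertex with the core. We use a star unless stated otherwise. No cycle meets both edge sets, so the acceptance of a core edge depends only on the order of the core edges.

A language **expresses** a predicate $Q$ if some finite set of its statements, on the arguments of $Q$ and on auxiliary elements, has admissible rankings whose restrictions to the arguments are exactly the rankings in $Q$. A $Q$-statement can then be replaced by a copy of this set with fresh tokens. Every admissible ranking of the old instance extends to the new one, by inserting the tokens of each copy in turn. Every admissible ranking of the new instance restricts to one of the old. The replacement therefore preserves the possible decisions on core edges, and it multiplies the size by at most a constant.

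### 5.1 The remaining languages

Before proving Theorem 1(c), we extract simple clauses from an arbitrary language. The first step of the proof is a familiar property of rooted circuits of antimatroids [8], which we prove directly.

**Lemma 2.** *A nontrivial not-first language expresses $\succ$. If it is not pairwise, it also expresses $\mathrm{NF}(x;\{y,z\})$. The same holds with not-last and $\mathrm{NL}$ in place of not-first and $\mathrm{NF}$.*

**Proof:** Reversing all rankings exchanges the two cases, so we treat the first. Write each predicate $R$ as a conjunction of clauses $\mathrm{NF}(x;Y)$. Shrink each $Y$ to a minimal non-empty set for which the clause holds throughout $R$. The conjunction is still $R$. Since the language is nontrivial, some clause occurs. If the language is not pairwise, some clause has $|Y|\ge2$. Fix a clause, with $|Y|\ge 2$ if possible, and its predicate $R$. Put $Z=Y+x$ and $k=|Z|$.

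We claim that every ranking $z_1,\dots,z_k$ of $Z$ with $z_1\ne x$ extends to a member of $R$. By minimality, for each $y\in Y$ there is $\sigma_y\in R$ in which $x$ precedes all of $Y-y$. In $\sigma_y$, the element $y$ is then first and $x$ is second among $Z$. Put $\tau_i=\sigma_{z_i}$ if $z_i\neq x$, and $\tau_i=\sigma_{z_1}$ if $z_i=x$. In both cases $z_i$ precedes $z_{i+1},\dots,z_k$ in $\tau_i$.

Concatenate $\tau_1[z_1],\dots,\tau_k[z_k]$ and the whole of $\tau_1$, and keep only first occurrences. The resulting ranking orders $Z$ as required. Each element is preceded in it by all its predecessors in some member of $R$. So every NF clause defining $R$ holds, which proves the claim.

The language therefore expresses the NF clause on $k$ elements. On a $k$-set $W$ containing $a$ and $b$, the clauses $\mathrm{NF}(w;W-w)$ for $w\in W-a$ say exactly that $a$ is first. This expresses $a\succ b$. If $k\ge3$, the clause $\mathrm{NF}(x;\{y,z,w_1,\dots,w_{k-3}\})$, together with $x\succ w_i$ for all $i$, expresses $\mathrm{NF}(x;\{y,z\})$. ❑

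**Proof (Theorem 1(c)):** A ranking is a certificate, so the problem is in NP.

If $\Gamma$ is also outside the not-first class, take an instance of Theorem BK. Make its elements tokens, and let the core be one edge. That edge is consistent exactly when an admissible ranking exists.

Otherwise $\Gamma$ is not-first and not pairwise. By Lemma 2 we may use $\succ$ and $\mathrm{NF}(x;\{y,z\})$. We reduce from 3-SAT. The core consists of an edge $e=st$ and of internally disjoint $s$–$t$ paths, one for each clause of the formula. The three edges of a path stand for the three literal occurrences in its clause. There is one token for each literal. The statements are

- $o\succ\ell$, for each occurrence $o$ of a literal $\ell$;
- $\mathrm{NF}(e;\{x,\bar x\})$, for each variable $x$.

The graph is simple and has treewidth at most 2.

Suppose an admissible ranking accepts $e$. Every path has an edge after $e$, and the literal of that edge comes later still. The literals after $e$ contain no complementary pair. Making them true satisfies the formula.

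Conversely, take a satisfying assignment. Rank the occurrences of false literals first, then the false literals, $e$, the occurrences of true literals, and the true literals. This ranking is admissible. Every path has an edge after $e$, so $e$ is accepted. ❑

### 5.2 Conditional tightness of the time bounds

Consider satisfiability of an arbitrary formula $\varphi$ over $\wedge,\vee,\neg$ with $N$ variables. Let $O^*$ hide factors polynomial in the length of $\varphi$. Call an algorithm **fast** if it takes time $O^*(2^{(1-\delta)N})$ for a fixed $\delta>0$.

We know of no fast algorithm. The recent refutations of the Exponential Time Hypothesis (see [4, 11]) concern CNF formulas of bounded width. Our reduction uses Williams's splitting of the variables [15], and it follows Abboud et al. [1] in starting from general formulas.

Call a graph **dense** if it is simple and $m\ge n^2/8$.

**Theorem 2.** *Let $\Gamma$ be a nontrivial not-last language and let $0<\varepsilon<1$. Formula satisfiability has a fast algorithm if any of the following holds:*

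*(i) $\mathrm{GPC}(\Gamma)$ is solvable in time $O(L^{2-\varepsilon})$;*

*(ii) $\mathrm{GPC}(\Gamma)$ is solvable in time $O((nL)^{1-\varepsilon})$ on dense graphs;*

*(iii) $\Gamma$ is not pairwise, and $\mathrm{GPC}(\Gamma)$ is solvable on dense graphs in time $O((mL)^{1-\varepsilon})$ or $O(nL)$.*

**Proof:** Add dummy variables so that 12 divides $N$. Split the variables into groups of sizes $\alpha$ and $\beta=N-\alpha$, where $\alpha\in\{N/2,\,2N/3\}$. For $a\in\{0,1\}^\alpha$ put

$$\theta(a)=\bigwedge_{b\in\{0,1\}^\beta}\neg\varphi(a,b).$$

Then $\varphi$ is satisfiable exactly when some $\theta(a)$ is false. Write $\theta$ as a binary tree of $\wedge$ and $\vee$ nodes, of size $O^*(2^\beta)$. Each leaf carries a **label**, which is a literal of the first group or one of the constants $\top,\bot$.

We give two constructions with a common part. The core has vertices $s,t$ and two sets $A,B$ of $2^{\alpha/2}$ further vertices each. **Spokes** join $s$ to all of $A$, and $t$ to all of $B$. The $2^\alpha$ edges between $A$ and $B$ are the **queries** $q_a$. Each of the $2\alpha+2$ labels is a token. We state $g\succ\top$ for every spoke $g$, and $\lambda\succ q_a$ whenever the label $\lambda$ is true under $a$. Both constructions will ensure that

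$$q_a\text{ is consistent}\iff\theta(a)\text{ is false}.\tag{3}$$

*Construction I.* Add to the core the series-parallel network of $\theta$ between $s$ and $t$. A leaf becomes a path of two edges, $\wedge$ becomes series composition, and $\vee$ becomes parallel composition. This network is simple. State $g\succ\lambda$ for both edges $g$ of each leaf with label $\lambda$.

All statements are comparisons, and they are acyclic. The core edges in $C(q_a)$ are the spokes and the edges of the leaves true under $a$. They join the ends of $q_a$ exactly when $\theta(a)$ is true. Joseph's criterion gives (3).

*Construction II.* Instead, represent the root of $\theta$ by a core edge $st$, and every other node by a token. State

- $g\succ\lambda$, for a leaf $g$ with label $\lambda$;
- $g\succ y$ and $g\succ z$, for a node $g=y\vee z$;
- $\mathrm{NL}(g;\{y,z\})$, for a node $g=y\wedge z$.

Fix $a$. In an admissible ranking, each true node precedes a true child or a true label. By induction it precedes $q_a$. So if $\theta(a)$ is true, the edge $st$ and all spokes precede $q_a$, and $q_a$ is rejected.

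If $\theta(a)$ is false, use the order

> spokes, true nodes, true labels, $q_a$, false nodes, false labels, other queries,

with parents before children inside each group of nodes. Every leaf precedes its label. A true inner node or a false $\vee$ node precedes both its children. A false $\wedge$ node precedes a false child. The common statements also hold, so the ranking is admissible. The only core edges before $q_a$ are spokes, so $q_a$ is accepted. This proves (3).

*Sizes.* By Lemma 2, Construction I can be written in $\Gamma$, and so can Construction II if $\Gamma$ is not pairwise. There are then $O^*(2^\alpha)$ core edges, tokens and statements. The core has $O^*(2^{\alpha/2}+2^\beta)$ vertices in I, and $O(2^{\alpha/2})$ in II.

To obtain a dense graph, realize the tokens in the smallest complete graph that has enough edges and at least as many vertices as the core. Its unused edges appear in no statement. If it has $k$ vertices, then $n\le2k-1$ and $m\ge\binom k2+1\ge n^2/8$. We choose the parameters as follows.

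| Case | Construction | $\alpha$ | Tokens | $n$ | $m$ and $L$ |
|---|---|---|---|---|---|
| (i) | I | $N/2$ | star | $O^*(2^{N/2})$ | $O^*(2^{N/2})$ |
| (ii) | I | $2N/3$ | complete graph | $O^*(2^{N/3})$ | $O^*(2^{2N/3})$ |
| (iii) | II | $N/2$ | complete graph | $O^*(2^{N/4})$ | $O^*(2^{N/2})$ |

Each instance is built in time $O^*(2^{2N/3})$. The assumed algorithm filters it in time $O^*(2^{(1-\varepsilon/2)N}+2^{3N/4})$. By (3), $\varphi$ is satisfiable exactly when the output contains a query. ❑

*Remark 2.* A bound $O(m^2)$ for all acyclic relations would detect triangles in a $k$-vertex graph $H$ in time $O(k^2)$. For each vertex $v$ of $H$, take an $s$–$t$ path with two edges $a_v,a'_v$, an edge $c_v$ from $s$ to $t$, and a token $b_v$. For each ordered pair $u,v$ of adjacent vertices, state $a_u\succ b_v$, $b_u\succ c_v$ and $a'_u\succ c_v$. Then $m=4k$, and $c_v$ is inconsistent exactly when $v$ lies in a triangle.

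### 5.3 Forbidding one edge

The interactive process of [7] also lets the user remove edges. Under comparisons it is easy to decide whether some maximal tree contains $e$ [7], and whether some maximal tree avoids $f$ [17]. The two requirements together are hard.

**Theorem 3.** *For every nontrivial language, it is NP-complete to decide whether some maximal tree contains a given edge $e$ and avoids a given edge $f$, even on simple graphs of treewidth at most 2. For the language $\{\succ\}$, this holds even when the comparisons form disjoint stars.*

**Proof:** A ranking is again a certificate. If Theorem BK applies, take its instance on tokens, and let the core be an unconstrained triangle containing $e$ and $f$. In every other case the language expresses $\succ$, by Lemma 2.

Take a 3-CNF formula with clauses $c_1,\dots,c_r$. The core has two parts.

- The first has vertices $v_0,\dots,v_r$ and the edge $f=v_0v_r$. For each literal occurrence in $c_j$, it has a two-edge path from $v_{j-1}$ to $v_j$.
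- The second shares only $v_0$ with the first. It has an edge $e=v_0t$ and, for each variable $x$, a two-edge path from $v_0$ to $t$ whose edges are named $x$ and $\bar x$.

State $f\succ e$, and $\ell\succ o$ for both edges $o$ of each occurrence of the literal $\ell$. These comparisons form disjoint stars.

Suppose an admissible ranking rejects $f$ and accepts $e$. The edges before $f$ join $v_0$ to $v_r$. Each clause therefore has an occurrence, and hence a literal, before $f$. These literals also precede $e$. Since $e$ is accepted, no two of them are complementary. So the formula is satisfiable.

Conversely, take a satisfying assignment. Rank the true literals first, then their occurrence edges, $f$, $e$, the false literals, and their occurrence edges. This ranking is admissible, rejects $f$ and accepts $e$. ❑

## 6 CONCLUSION AND PERSPECTIVES

Nontrivial finite languages of ranking statements fall into three classes. Filtering takes time $O(nL)$ for pairwise languages and $O(mL)$ for the other not-last languages, and it is NP-hard for all the rest. In both tractable classes the user may impose any number of edges, whereas one forbidden edge makes the problem NP-hard.

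Three questions remain open. First, the lower bounds of Theorem 2 are conditional, and their instances have roughly as many statements as edges. They do not exclude gains when statements are far more numerous. Second, we do not know whether $\mathrm{GPC}^+$ can be solved in time close to $nL$ for pairwise languages on dense graphs. Third, statements that can force two edges to have equal utility lie outside our model and call for a separate classification.

## REFERENCES

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams, 'Simulating branching programs with edit distance and friends', *STOC*, 2016.

[2] I. Aron and P. Van Hentenryck, 'A constraint satisfaction approach to the robust spanning tree problem with interval data', *UAI*, 2002; arXiv:1301.0552.

[3] M. Bodirsky and J. Kára, 'The complexity of temporal constraint satisfaction problems', *J. ACM* 57(2), 2010.

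[4] F. Dias and Y. Lima, 'Limits and constants of OpenAI's claimed ETH refutation', arXiv:2611.00517, 2026.

[5] D. Eppstein, Z. Galil, G. F. Italiano and A. Nissenzweig, 'Sparsification: a technique for speeding up dynamic graph algorithms', *J. ACM* 44(5), 1997.

[6] J. Holm, E. Rotenberg and M. Thorup, 'Dynamic bridge-finding in $\tilde O(\log^2 n)$ amortized time', *SODA*, 2018; arXiv:1707.06311.

[7] R.-R. Joseph, 'Global preferential consistency for the topological sorting-based maximal spanning tree problem', arXiv:1203.6534, 2012.

[8] B. Korte, L. Lovász and R. Schrader, *Greedoids*, Springer, 1991.

[9] Y. Luo, D. Morozov and L. Scoccola, 'Computing Betti tables and minimal presentations of zero-dimensional persistent homology', arXiv:2410.22242, 2024.

[10] Y. Makarychev, 'Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs', arXiv:2603.30020, 2026.

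[11] MIT Hardness Group et al., 'ETH is dead, long live SH', arXiv:2611.02650, 2026.

[12] R. H. Möhring, M. Skutella and F. Stork, 'Scheduling with AND/OR precedence constraints', *SIAM J. Comput.* 33(2), 2004.

[13] P. Perny and O. Spanjaard, 'A preference-based approach to spanning trees and shortest paths problems', *European J. Oper. Res.* 162(3), 2005.

[14] R. P. Streit and V. K. Garg, 'Matroidal prerequisite systems', arXiv:2607.08151, 2026.

[15] R. Williams, 'A new algorithm for optimal 2-constraint satisfaction and its implications', *Theoret. Comput. Sci.* 348, 2005.

[16] H. Yaman, O. E. Karaşan and M. Ç. Pınar, 'The robust spanning tree problem with interval data', *Oper. Res. Lett.* 29, 2001.

[17] M. Zaffalon and M. Hutter, 'Robust inference of trees', *Ann. Math. Artif. Intell.* 45, 2005; arXiv:cs/0511087.
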